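# Nearly Tight Bounds on the Number of Matrix Scans for Size-Constrained Greedy Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear-space graph embedding algorithm of Asano et al. [3] begins by clustering $n$ objects greedily: pairs are examined by increasing dissimilarity, and two clusters are merged whenever their union has at most $M$ objects. We determine, up to polylogarithmic factors, how many sequential scans of the dissimilarity matrix this clustering requires. For $3\le M<n$, dissimilarities of $O(\log n)$ bits, and $s$ words of memory with $n\le s\le n^2$, the answer is $n/(\sqrt s+M)$. If the greedy rule need only hold up to a factor $1+\varepsilon\le 2$ in the dissimilarities, the answer is $\min\{1/\varepsilon,\ n/(\sqrt s+M)\}$. In particular, about $\sqrt n$ scans are necessary and sufficient for the exact clustering with linear space and $M=\Theta(\sqrt n)$. The lower bound holds for randomized algorithms, for metric dissimilarities, and for every scanning order that is fixed in advance and used in all scans. It does not apply to algorithms with random access to the matrix.

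## 1 Introduction

Consider $n$ objects whose symmetric matrix of dissimilarities $\delta_{i,j}$ is too large for internal memory. Asano et al. [3] embed such objects in a low-dimensional space, using $O(n)$ working space, by first cutting them into clusters of size $O(\sqrt n)$. Their procedure Size-constrained-farthest-partition is Kruskal's algorithm with a *capacity* $M$. It starts from singletons, examines the pairs by increasing dissimilarity, and merges the clusters of a pair unless the union would have more than $M$ objects. We call the result the *greedy partition*. Its computation accounts for the $O(n^3)$ term in their running time.

For another clustering task, the same paper reads the matrix by *scans*, that is, by sweeping through all entries in a fixed order. This is the natural form of access when the matrix lies in external storage or is produced by another program. One scan finds the next merge, so $n$ scans find the greedy partition, again with a cubic number of evaluations. Without the capacity, a single scan is enough to find all the merges. We ask how far the $n$ scans can be reduced when the capacity is present.

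### Contribution

The dissimilarities are positive integers that fit in a word of $\Theta(\log n)$ bits. A *scanning order* is a list of the $n(n-1)$ off-diagonal positions of the matrix, for example row by row or tile by tile. The designer of the algorithm chooses it before the input is known. Each scan presents the entries in this order. The algorithm has no other access to the input, keeps $s$ words between consecutive entries, and ends with a partition in its memory. Its internal computation time is unrestricted.

We also allow approximate answers. Given a partition, let $C_u(\tau)$ be the set of objects that can be reached from $u$, inside its cluster, by steps of dissimilarity at most $\tau$. A partition with clusters of size at most $M$ is *$\varepsilon$-stable* if

$$
|C_u((1+\varepsilon)\delta_{u,v})|+|C_v((1+\varepsilon)\delta_{u,v})|>M \tag{1}
$$

for all $u,v$ in different clusters. Thus two objects may be separated only if the groups attached to them about as closely do not fit together. When the dissimilarities are distinct, the greedy partition is the only $0$-stable partition.

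Let $3\le M<n$, $n\le s\le n^2$ and $0\le\varepsilon\le1$, with $1/0=\infty$. We prove that, for every scanning order, a bounded-error randomized algorithm needs

$$
\Omega\left(\min\left\{\frac1{\varepsilon\log n},\ \frac{n}{(\sqrt s+M)\log^4 n}\right\}\right) \tag{2}
$$

scans to find an $\varepsilon$-stable partition, even if $\delta$ is a metric. We also give a deterministic algorithm that uses $O(s)$ words and

$$
O\left(\min\left\{\frac{\log n}{\varepsilon},\ \frac{n\log^2M}{\sqrt s+M}\right\}\right) \tag{3}
$$

scans. For the exact partition with the parameters of [3], the number of scans lies between $\Omega(\sqrt n/\log^4n)$ and $O(\sqrt n\log^2n)$. A scanning algorithm can therefore reduce the $n^3$ evaluations to about $n^{5/2}$, and no further.

The lower bound comes from making the clustering process follow a chain of table lookups. A table too large for the memory can be written in the dissimilarities among about $\sqrt s$ objects, and a logical operation consumes about $M$ objects. Hence $n$ objects support about $n/(\sqrt s+M)$ lookups, each depending on the previous one.

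The bound uses the fact that the greedy rule governs every separated pair. Theorem 3.6 of [3] promises less, namely that the *closest* separated pair is as far apart as possible. That weaker requirement can be met in one scan (Lemma 3.3).

### Organization

Earlier work is discussed in Section 2. Section 3 contains the algorithms, and Section 4 the lower bound. Section 5 applies both to the embedding method of [3], and Section 6 lists the remaining questions.

## 2 Related Work

We first describe earlier work on the clustering problem and then the lower bound techniques on which we build.

### 2.1 Clustering with Little Space

Without a capacity, partitions of largest inter-cluster distance are obtained from a minimum spanning tree [2]. This tree can be computed in one scan with $O(n)$ words, by inserting each edge into a forest and deleting the heaviest edge of any cycle [9]. The capacitated procedure studied here is that of Asano et al. [3]. Streaming algorithms and lower bounds for the related task of fitting an ultrametric are given by Carmel et al. [6]. Our Lemma 3.5 uses standard high-degree deletion rules of the kind found in streaming kernelization [8].

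### 2.2 Lower Bounds on the Number of Passes

Streaming lower bounds usually count the total communication between two players who share the input. This cannot work for the greedy partition. The players can find each merge by exchanging their best candidates, which costs only $O(n\log n)$ bits in all.

The closest published results concern other problems with low communication complexity. Assadi, Chen and Khanna [4] showed that the lexicographically first maximal independent set requires $\tilde\Omega(n^{1/5})$ passes in near-linear space. Assadi et al. [5] raised the exponent to $1/3$ and proved the same bound for $k$-cores and degeneracy. In both papers an adversary orders the stream. Our bound has exponent $1/2$, is matched by an algorithm, and holds for the best fixed order.

We use pointer chasing, which has a long history in communication complexity [11, 12]. As in [5], every step has its own table. We analyze the problem for decision trees and then apply the round-preserving lifting theorem of Chattopadhyay et al. [7]. Simulating a circuit by a greedy process is familiar from P-completeness [10]. Dividing a fixed access sequence between two players goes back to work on oblivious branching programs [1].

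## 3 Clustering

This section proves the upper bound (3). Our algorithms ignore the positions $(i,j)$ with $i>j$, so they see each pair once per scan. Logarithms are to base two.

A pair is *mergeable* if its objects lie in different clusters of total size at most $M$. To *process* a pair is to *accept* it and merge its clusters if it is mergeable, and to *reject* it otherwise. A pair that is not mergeable never becomes mergeable again. The *greedy run* processes all pairs by increasing dissimilarity, breaking ties by indices. The words *lighter* and *heavier* refer to this total order.

### 3.1 Stable Partitions

**Lemma 3.1** *A partition is $0$-stable if and only if it is obtained from singletons by processing all pairs in some order of nondecreasing dissimilarity.*

**Proof:** Suppose the partition is obtained in this way, and let $u,v$ lie in different clusters. When $\{u,v\}$ was rejected, the clusters of $u$ and $v$ had more than $M$ objects together. Each was connected by accepted pairs of dissimilarity at most $\delta_{u,v}$. This gives (1).

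Conversely, let $\mathcal P$ be $0$-stable. Among the pairs of each dissimilarity $\tau$, process first those inside clusters of $\mathcal P$ and then the others. By induction on $\tau$, the pairs of the first kind never exceed the capacity and produce the partition into the sets $C_u(\tau)$. By (1), all pairs of the second kind are then rejected. □

A $0$-stable partition is $\varepsilon$-stable for every $\varepsilon\ge 0$. For positive $\varepsilon$ we can also use the usual geometric weight classes.

**Lemma 3.2** *For $0<\varepsilon\le1$, an $\varepsilon$-stable partition can be found with $O(\varepsilon^{-1}\log n)$ scans and $O(n)$ words.*

**Proof:** In scan $j=0,1,\dots$, process the pairs with dissimilarity in $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$ as they arrive. When $\{u,v\}$ is rejected, every pair accepted so far has dissimilarity at most $(1+\varepsilon)\delta_{u,v}$. Hence (1) follows as before. □

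For comparison, we record what the weaker requirement of [3] costs. The argument is the spanning tree argument of [2].

**Lemma 3.3** *Let $2m\le M<n$. One scan and $O(n)$ words suffice to find a partition of largest inter-cluster distance among those whose clusters have size at most $M$ and that have at most one cluster of size at most $m$.*

**Proof:** Compute the minimum spanning tree and process its edges in order until an edge $e$ is rejected. Every pair that is separated at this moment has dissimilarity at least $\delta_e$. The two clusters at $e$ form a set of more than $M$ objects connected by pairs of dissimilarity at most $\delta_e$, so no partition of capacity $M$ does better. Finally, merge two clusters of size at most $m$ as long as two such clusters exist. □

Our two exact algorithms work in *phases*. Each phase stores a set $H$ of promising pairs and ends with the following step.

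**Lemma 3.4** *Let $\mathcal P$ be a partition that occurs in the greedy run, and let $H$ be a stored set of pairs. With one scan and $O(n+|H|)$ words, we can continue the run from $\mathcal P$ through the first accepted pair outside $H$, or to its end if there is no such pair.*

**Proof:** Pairs that have already been processed are not mergeable in $\mathcal P$. We may therefore regard the rest of the run as processing all pairs, starting from $\mathcal P$.

Process only $H$, starting from $\mathcal P$, and record the accepted pairs. For any pair $e$, this record determines the partition $\mathcal P_e$ produced by the members of $H$ lighter than $e$. In one scan, find the lightest $e\notin H$ that is mergeable in $\mathcal P_e$. By induction the two runs agree before $e$, and the greedy run accepts $e$. If there is no such $e$, they agree throughout. □

### 3.2 An Algorithm for Small Capacities

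Let $[x]$ be the largest power of two not exceeding $x$, with $[0]=0$. The *type* of a cluster $C$ is

$$
\big(\,[\,|C|\,],\ [\,M-|C|\,]\,\big).
$$

There are at most $\lambda=2\lfloor\log M\rfloor+2$ types, and a growing cluster never returns to an earlier type. Put

$$
t=\lceil\sqrt s/\lambda\rceil,\qquad K=2(\lambda+1)t=O(\sqrt s).
$$

Every phase but the last will change the cluster type of at least $t$ objects.

We call the clusters at the start of a phase *parts*. For distinct parts $A,B$ with $|A|+|B|\le M$, the *link* $\ell(A,B)$ is the lightest pair between them. Only links can be accepted during the phase.

Define a bipartite graph $\Gamma$ with a left node $(A,\beta)$ for each part $A$ and type $\beta$, and a right node for each part. A link $\ell(A,B)$ gives two edges, one from $(A,\operatorname{type}B)$ to $B$ and one from $(B,\operatorname{type}A)$ to $A$. Order the edges as their links are ordered, with a fixed rule for ties. The *greedy matching* examines the edges in this order and chooses each one whose endpoints are both unmatched.

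**Lemma 3.5** *The first $K$ edges of the greedy matching, or all its edges if there are fewer, can be found with one scan and $O(n+K^2)$ words.*

**Proof:** Let every pair that is mergeable at the start of the phase generate two edges as above. This only adds heavier parallel edges, which are never chosen. Insert each arriving edge into a stored set and apply these rules, in order of priority, until none applies.

1. Of two parallel edges, delete the heavier.
2. At a node of degree greater than $K$, delete the heaviest edge.
3. If more than $2K^2$ edges are stored, delete the heaviest.

We claim that a deleted edge $f$ is not among the first $K$ edges chosen in the full graph. This is clear for rule 1. For rule 2, if $f$ is chosen, then $K$ distinct neighbors of the node were matched earlier, by $K$ distinct edges. For rule 3, at least $2K^2$ lighter stored edges meet an edge chosen before $f$, and a chosen edge meets at most $2K$ stored edges.

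The first $K$ chosen edges therefore survive, and the greedy matching of the stored set begins with them. □

A phase consists of three scans. The first applies Lemma 3.5. Let $W$ be the set of at most $2K$ parts that occur in the edges found. The second scan collects the set $H$ consisting of

- all links between two parts of $W$, and
- for each $A\in W$ and each size $\sigma$, the $\lfloor3t/\sigma\rfloor+1$ lightest links from $A$ to parts of size $\sigma$ outside $W$, or all of them if there are fewer.

Each list is maintained by keeping the lightest pairs seen so far, at most one per part. The third scan applies Lemma 3.4. The parts have at most $\sqrt{2n}$ different sizes, so

$$
|H|\le 4K^2+2K\big(3t(1+\ln M)+\sqrt{2n}\big)=O(s).
$$

At any moment of the phase, a part is *touched* if its cluster contains another part. It is *changed* if the type of its cluster differs from its own type. If $A$ and $B$ share a cluster and $[\,|A|\,]\le[\,|B|\,]$, the cluster has size at least $2[\,|A|\,]$, so $A$ is changed. Consequently, a cluster contains at most one unchanged part, and two parts of the same type in one cluster are both changed.

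**Lemma 3.6** *If the greedy run accepts a pair $e\notin H$ during the phase, then just before $e$ the changed parts contain at least $t$ objects.*

**Proof:** Suppose not. Unless stated otherwise, "touched" and "changed" refer to the moment just before $e$. At most $t-1$ parts are changed, so at most $2t-2$ are touched.

Every link lighter than $e$ has a touched endpoint, since otherwise it would have been accepted. A part occurs in at most $\lambda+1$ matching edges. Thus the links up to and including $e$ give at most $(2t-2)(\lambda+1)+2\le K$ matching edges, and all of these were found in the first scan.

Consider a link $\ell(A,B)$ that is not heavier than $e$ and has $B\notin W$. The edge from $(A,\operatorname{type}B)$ to $B$ was not chosen, although $B$ was unmatched. We conclude:

(∗) The node $(A,\operatorname{type}B)$ is matched to a part $B'\ne B$ of the same type as $B$, by a link lighter than $\ell(A,B)$. In particular, $A\in W$.

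We next show that the touched parts outside $W$ contain fewer than $3t$ objects. Let $B\notin W$ be touched but unchanged. Choose a link $\ell(A,B)$ accepted before $e$, and take $B'$ from (∗). We claim that $B'$ is changed.

Otherwise, $B'$ is not in the cluster containing $A$ and $B$, so $\ell(A,B')$ was rejected for lack of room. Put $\rho=[M-|B|]\ge1$. At the time of that rejection, the cluster of $B'$ had the type of $B$, and hence room for at least $\rho$ objects. The cluster of $A$ therefore already had more than $\rho$ objects. The later acceptance of $\ell(A,B)$ reduced the room in the cluster of $B$ from less than $2\rho$ to less than $\rho$. This changes $B$, a contradiction.

The map $B\mapsto B'$ is injective. Indeed, the matching edge at the right node $B'$ determines $A$ and the type of $B$, and two parts of this type in the cluster of $A$ would both be changed. Also $|B|<2|B'|$. Thus the touched, unchanged parts outside $W$ contain fewer than $2t$ objects. Adding the changed parts gives fewer than $3t$.

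Finally, since $e\notin H$, we can write $e=\ell(A,B)$ with $B\notin W$. By (∗), $A\in W$. Let $\sigma=|B|$. Then $H$ contains lighter links from $A$ to $\lfloor3t/\sigma\rfloor+1$ parts of size $\sigma$ outside $W$. Because $e$ is accepted, the cluster of $A$ had room for $\sigma$ objects when each of these links was processed. Each of these parts was therefore either already touched or merged at that time. Together they contain more than $3t$ objects, a contradiction. □

An object changes its cluster type fewer than $\lambda$ times. Hence there are at most $n\lambda/t+1$ phases, and the algorithm uses $O(n\log^2M/\sqrt s)$ scans for every capacity $M$.

### 3.3 An Algorithm for Large Capacities

When $M>\sqrt s$, a different measure of progress is better. A cluster $C$ is *large* if $|C|>M/2$, and its *threshold* is then $[M-|C|]$. A merge is *critical* if it creates a large cluster from two that are not large, or if it changes the threshold of a large cluster. Large clusters never merge with each other. Thus at most $2n/M$ of them are created, and there are $O((n/M)\log M)$ critical merges.

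At the start of a phase, call the large clusters *roots* and freeze their thresholds. The *frozen run* examines all pairs in order, starting from the current partition. It merges two different clusters if neither is a root, or if exactly one is a root and the size of the other is below its threshold. In the second case the union is a root with the same threshold.

**Lemma 3.7** *The frozen run agrees with the greedy run before the first critical merge of the phase. All pairs accepted by the frozen run can be found with $O(\log M)$ scans and $O(n)$ words.*

**Proof:** Before the first critical merge, the large clusters are exactly the roots, and their thresholds are the frozen ones. Both runs accept a pair between two non-roots and reject a pair between two roots. A root of threshold $\rho$ has room for any cluster of size below $\rho$. Absorbing a cluster of size at least $\rho$ is either impossible or critical. This proves the first statement.

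For the second, let $\rho$ be the smallest threshold of a root, and call a non-root cluster *tiny* if its size is below $\rho$. The frozen run accepts every pair that leaves a tiny cluster at the time it is examined. Such a pair is the lightest one leaving that cluster, because a lighter one would have left a tiny cluster earlier and been accepted. It therefore belongs to the minimum spanning tree $T$, which we compute in one scan.

Now perform the frozen run on the edges of $T$ alone. By induction it has the same tiny clusters as the full frozen run at all times: pairs leaving a tiny cluster are accepted in both runs, and other pairs do not affect tiny clusters. Roots of threshold $\rho$ absorb only tiny clusters, so they also evolve identically. We thus learn their final members and all pairs accepted inside them.

Record these pairs and delete these roots with all their members. The frozen run rejects every pair between a deleted object and a remaining one, so its behavior on the remaining objects is unaffected. Repeat with the next threshold. There are $O(\log M)$ thresholds. When no root remains, the same argument with $\rho=\infty$ finds the remaining accepted pairs in one more scan. □

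Let $H$ be the set of at most $n-1$ pairs accepted by the frozen run. Lemma 3.4 then takes the greedy run through its next critical merge, or to its end. The total number of scans is $O((n/M)\log^2M)$. Taking the best of our three algorithms gives the upper bound.

**Theorem 3.8** *Let $3\le M<n$, $n\le s\le n^2$ and $0\le\varepsilon\le1$, and let the dissimilarities be positive integers of $O(\log n)$ bits. For every scanning order, the greedy partition can be computed deterministically with $O(s)$ words and $O(n\log^2M/(\sqrt s+M))$ scans. An $\varepsilon$-stable partition can be computed in the same space with the number of scans given in (3).*

## 4 Lower Bound

We first show how to compute with clusters. We then describe a computation that needs many rounds of communication, and finally place it in a matrix with a prescribed scanning order.

### 4.1 Computing with Clusters

A *program* is a sequence of disjoint sets of pairs, called *levels*. It is executed by processing the levels in sequence, with the pairs of each level in an arbitrary order. All statements below hold for every such order.

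An object *holds the bit* $1$ if it is a singleton, and the bit $0$ if its cluster is *full*, that is, has exactly $M$ objects. In particular, a new object holds $1$. Our constructions act on new objects and on objects that hold bits. Full clusters never change, so constructions on disjoint sets of objects can share levels.

A *block* is a set of at most $M$ new objects, joined into one cluster by a level containing a spanning path. When a block appears in a pair, it stands for one fixed member.

**Lemma 4.1** *Suppose that $x$ and the members of a set $R$ hold bits, where $x\notin R$ and $1\le|R|\le M-1$. There is a program with five levels and at most $2M$ new objects that sets all members of $R$ to $0$ if $x$ holds $1$, and preserves their bits otherwise.*

**Proof:** The first level builds a block $P$ of size $|R|$ and a block $B$ of size $M-|R|$. The second level is the pair $\{x,P\}$, and the third is $\{P,B\}$. The fourth pairs $B$ with every member of $R$. The fifth pairs $B$ with $|R|$ new objects.

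If $x$ holds $0$, then $\{x,P\}$ is rejected and $P$ fills $B$. All later pairs are rejected, so $R$ is unaffected. If $x$ holds $1$, it joins $P$, which becomes too large for $B$. Then $B$ absorbs all singletons of $R$, and the fifth level makes it full. □

We say that $x$ *erases* $R$. The object $x$ is not used again. Since $M\ge3$, we can let $R$ consist of two new objects and obtain two copies of the negation of $x$. Repeating this along a binary tree gives $j$ copies of a bit and $j$ copies of its negation, with $O(jM)$ objects and $O(1+\log j)$ levels. A set $R$ of any size can then be erased in groups of at most $M-1$, with $O(M+|R|)$ new objects.

**Lemma 4.2** *Let $f:\{0,1\}^q\times\{0,1\}^q\to\{0,1\}$ with $q\ge1$, and suppose that $2q$ objects hold the bits of $(x,y)$. There is a program with $O(q)$ levels and $O(q(2^q+M))$ new objects after which a designated object holds $f(x,y)$. Each value of $f$ determines whether one particular pair of new objects occurs in the program, and nothing else depends on $f$.*

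**Proof:** Take new objects $u_\alpha$ and $v_\beta$ for all $\alpha,\beta\in\{0,1\}^q$. For each $i$, let $x_i$ erase $\{u_\alpha:\alpha_i=0\}$, and let its negation erase $\{u_\alpha:\alpha_i=1\}$. Treat the objects $v_\beta$ in the same way using $y$. The required copies are made first, in parallel, in $O(q)$ levels. The $4q$ erasures take another $O(q)$ levels, and $O(q(2^q+M))$ objects are used in all. Now $u_x$ and $v_y$ are singletons, while all other $u_\alpha$ and $v_\beta$ lie in full clusters.

The next level contains $\{u_\alpha,v_\beta\}$ exactly when $f(\alpha,\beta)=0$. Then build a block $D$ of size $M-1$. One level pairs $D$ with every $u_\alpha$, and the last level pairs $D$ with a new object $o$.

If $f(x,y)=0$, then $u_x$ has merged with $v_y$ and does not fit into $D$. Hence $o$ fills $D$ and holds $0$. If $f(x,y)=1$, then $u_x$ fills $D$, and $o$ remains a singleton. □

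We call this program a *gate*, and $\{u_\alpha,v_\beta\}$ its *table pair* for the argument $(\alpha,\beta)$. Taking $q=1$ gives AND, OR and XOR with $O(M)$ objects and $O(1)$ levels.

### 4.2 Chasing Pointers

Let $N=4^q$, and let $\pi_1,\dots,\pi_k$ be permutations of $\{0,1\}^{2q}$. Their *answer* is the first bit of $\pi_k(\cdots\pi_1(0)\cdots)$. We first consider algorithms that ask for values $\pi_j(w)$ in batches, each batch depending on the replies to the earlier ones.

**Lemma 4.3** *Let the permutations be independent and uniformly random. An algorithm that uses at most $r$ batches and asks for at most $Q$ values in all finds the answer with probability at most $5/9+(r+12Q/N)/k$.*

**Proof:** We may assume that the algorithm is deterministic. Draw $\pi_j$ as a set of arcs from layer $j-1$ to layer $j$. Whenever a batch would raise the number of known arcs of a permutation above $N/10$, reveal that entire permutation. At most $10Q$ arcs are then ever known. Between batches, each permutation is either completely known or has at most $N/10$ known arcs. Given what has been revealed, the permutations are independent uniform completions of their known arcs.

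The *trail* is the maximal path of known arcs from vertex $0$ of layer $0$. Its last vertex is the *head*. Reveal each batch in the order $\pi_k,\pi_{k-1},\dots,\pi_1$. Within a permutation, begin with the arc leaving the head if this arc is due to be revealed, and call that event an *advance*. The trail grows only by advances. There is at most one advance per batch, because afterwards the head either is in layer $k$ or has its outgoing arc in a permutation that has already been treated.

Consider an advance into layer $j$. The new arc ends at a uniformly random vertex among those with no known incoming arc, and there are at least $9N/10$ of these. Let $Z$ be the total number of arcs on the maximal known paths starting at these vertices. The expected growth of the trail is at most $1+10Z/(9N)$.

No arc is counted in $Z$ twice. Once counted, it is connected back to layer $j$ by known arcs, whereas later advances count only maximal paths that start in later layers. Hence the values of $Z$ sum to at most $10Q$. The expected final length of the trail is at most $r+12Q/N$, so it reaches layer $k$ with probability at most $(r+12Q/N)/k$.

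Suppose it does not, and condition on all revealed arcs. From a vertex $y$ of layer $k$, follow known arcs backwards as far as possible, to a vertex $y'$ of layer $j$. If $j=0$, then $y'$ is not the start, so $y$ is not the true endpoint. If $j>0$, then $\pi_j$ has at most $N/10$ known arcs. Given all the other permutations, the true path passes through $y'$ with probability at most $10/(9N)$. Each value of the answer therefore has probability at most $(N/2)\cdot10/(9N)=5/9$. □

To pass to communication we use the following result. It is Theorem 5.1 of [7], specialized to the inner product $\langle\cdot,\cdot\rangle$ modulo two on $b$ bits, whose discrepancy is at most $2^{-b/2}$.

**Theorem 4.4 (Chattopadhyay, Filmus, Koroth, Meir and Pitassi)** *There is a constant $c_0$ with the following property. Let $\nu\ge2$ and $b\ge c_0\log\nu$. Consider a public-coin protocol on inputs $X,Y\in(\{0,1\}^b)^\nu$ with $r$ rounds and $C\le2b\nu$ bits of communication. There is a randomized algorithm that, on any $z\in\{0,1\}^\nu$, reads $O(C/b+1)$ bits of $z$ in at most $r$ batches and outputs a transcript. Its output is within statistical distance $2^{-\Omega(b)}$ of the transcript of the protocol on a uniformly random input satisfying $\langle X_i,Y_i\rangle=z_i$ for all $i$.*

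From now on, $n$ is sufficiently large, $1\le k\le n$, and $q$ is chosen so that $s\le N<4s$. Write the tables of the permutations as a string $z$ of $\nu=2qkN\le n^4$ bits, and put $b=\lceil4c_0\log n\rceil$. In the *chasing game*, Alice receives $X$ and Bob receives $Y$, where $\langle X_i,Y_i\rangle=z_i$ for all $i$. They must announce the answer with probability at least $2/3$ on every such input.

**Lemma 4.5** *If the chasing game has a protocol with $O(p)$ messages of $O(s\log n)$ bits each, where $p\ge1$, then $p=\Omega(k)$.*

**Proof:** We may assume $p\le k$. Then $C=O(pN\log n)\le2b\nu$, so Theorem 4.4 applies. It gives an algorithm with $O(p)$ batches and $O(pN)$ queries that finds the answer with probability at least $2/3-o(1)$. A query for one bit of $z$ can be answered by asking for one value $\pi_j(w)$. Lemma 4.3 now gives $1/9-o(1)\le O(p)/k$. □

### 4.3 Arbitrary Scanning Orders

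**Lemma 4.6** *Every scanning order can be cut into five segments, two given to Alice and three to Bob, so that for each player at least $\frac1{10}\binom n2$ pairs occur only in that player's segments.*

**Proof:** Make the five segments as equal as possible. A pair occurs twice in the order, and there are ten ways to choose two segments. Hence some two segments contain both occurrences of at least $\frac1{10}\binom n2$ pairs. Give them to Alice. They contain at most $\frac45\binom n2+2$ positions, so at least $\frac15\binom n2-2\ge\frac1{10}\binom n2$ pairs do not occur in them. □

We say that a player *owns* the pairs that occur only in that player's segments. We will build a program for the chasing game in which each player's input affects only pairs owned by that player. Put

$$
k=\left\lfloor\gamma\min\left\{\frac1{\varepsilon\log n},\ \frac n{(\sqrt s+M)\log^4n}\right\}\right\rfloor,\qquad h=\lceil60\ln n\rceil,
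$$

where $\gamma>0$ is a small constant. If $k=0$, then (2) asks only for one scan. This is necessary because $M<n$ and no partition is stable for all metrics. So assume $k\ge1$.

**The program.** We obtain the initial pointer $0$ by negating $2q$ new objects. Step $j$ turns a pointer $w$ into $\pi_j(w)$. Each bit of $\pi_j(w)$ is the inner product of $b$ bits held by Alice and $b$ bits held by Bob. Each of these $4qb$ bits is a function of $w$ known to one player, and we call it a *private function*.

The step copies $w$ and runs $h$ gates for every private function, all in parallel. It takes the OR of each group of $h$ outputs and then computes the inner products with AND and XOR gates. We specify the tables of the $h$ gates below. By Lemma 4.2, one step uses

$$
O\big(q^2bh(2^q+M)\big)=O\big((\sqrt s+M)\log^4n\big)
$$

objects and $O(q+h+b)=O(\log n)$ levels.

Let $o$ be the object that holds the answer after step $k$. One more level pairs $o$ with a new object $o'$. For small $\gamma$, at most $n$ objects have been used, and we add unused ones to reach $n$. A final level contains all pairs that have not occurred so far. The number of levels is $L=O(k\log n)$, and for small $\gamma$ we have $\varepsilon L\le1/2$.

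**Placing the tables.** Number the objects by a uniformly random bijection to $\{1,\dots,n\}$. Fix a private function and an argument $w$. The $h$ table pairs for $w$ lie in different gates and are disjoint. Given the numbers of the earlier pairs, each is owned by the player who knows the function with probability at least

$$
\frac{\frac1{10}\binom n2-2hn}{\binom n2}\ge\frac1{20}.
$$

The probability that this player owns none of them is at most $e^{-h/20}\le n^{-3}$. There are fewer than $n^2$ choices of function and argument, since they have different table pairs. Thus some numbering gives the right player at least one table pair for every choice. Fix such a numbering. It does not depend on $X$ or $Y$.

In a gate for a private function $g$, set the table value at $w$ to $g(w)$ if the player who knows $g$ owns the table pair, and to $0$ otherwise. The OR of the $h$ gates is then $g(w)$, as required.

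**The dissimilarities.** Give every pair of level $j\in\{1,\dots,L\}$ the dissimilarity $L+j$. All values lie between $L$ and $2L$, so they form a metric. For $j<L$ we have $(1+\varepsilon)(L+j)<L+j+1$. Every $\varepsilon$-stable partition of this instance is therefore $0$-stable, and by Lemma 3.1 it results from an execution of the program.

If the answer is $1$, then $o$ is a singleton when $\{o,o'\}$ is processed, and the pair is accepted. If the answer is $0$, then $o$ is already in a full cluster that does not contain $o'$. Hence, in every $\varepsilon$-stable partition, $o$ and $o'$ share a cluster exactly when the answer is $1$.

**The protocol.** Suppose an algorithm finds an $\varepsilon$-stable partition with $p$ scans and $s$ words. Every dissimilarity is either fixed or determined by the input of the player who owns the pair. Each player therefore knows all entries in that player's segments. The players run the algorithm and hand over its memory at the segment boundaries, using at most five messages of $O(s\log n)$ bits per scan. The player holding the final partition announces whether $o$ and $o'$ share a cluster. This solves the chasing game, so $p=\Omega(k)$ by Lemma 4.5. We have proved our main result.

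**Theorem 4.7** *Let $3\le M<n$, $n\le s\le n^2$ and $0\le\varepsilon\le1$, and fix any scanning order. Suppose a randomized algorithm accesses the matrix only by scans in this order, uses $s$ words, and finds an $\varepsilon$-stable partition with probability at least $2/3$ for every metric with positive integer dissimilarities of $O(\log n)$ bits. Then its worst-case number of scans is*

$$
\Omega\left(\min\left\{\frac1{\varepsilon\log n},\ \frac{n}{(\sqrt s+M)\log^4 n}\right\}\right).
$$

*The case $\varepsilon=0$ applies to the greedy partition under every rule for breaking ties.*

## 5 Graph Embedding

The embedding method of [3] uses the capacity $M=\lfloor cm\rfloor$, with $m=\lfloor\sqrt n\rfloor$ and a constant $c\ge2$, and obtains $O(\sqrt n)$ clusters. In each cluster it chooses a center that minimizes the largest dissimilarity to the other members. It embeds the centers and then places one cluster at a time relative to them.

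These later stages are easy to carry out by scans. One scan finds the centers by keeping one maximum per object, and another collects the dissimilarities among the centers. Placing a cluster needs only the $O(n)$ entries within it and between it and the centers, so one scan per cluster suffices. As in [3], we count a coordinate as one word. Theorems 3.8 and 4.7 then have the following consequence.

**Corollary 5.1** *For a constant embedding dimension, dissimilarities of $O(\log n)$ bits and any fixed scanning order, the embedding method of [3] can be implemented with $O(n)$ words and $O(\sqrt n\log^2n)$ scans. Every bounded-error implementation of its clustering stage that uses $O(n)$ words and reads the matrix only by such scans needs $\Omega(\sqrt n/\log^4n)$ of them.*

## 6 Conclusions and Future Work

Adding a capacity to Kruskal's algorithm raises its cost from one scan to about $n/(\sqrt s+M)$ scans, for $3\le M<n$ and $n\le s\le n^2$. Randomization, the triangle inequality and a well-chosen fixed scanning order save at most polylogarithmic factors. A relative tolerance $\varepsilon$ in the dissimilarities saves more only when $1/\varepsilon$ is below this number.

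A gap of $O(\log^4n\log^2M)$ remains between our bounds. The lower bound uses $M\ge3$ to copy bits, and it uses the fact that all scans follow the same order. It would be interesting to know whether a different predetermined order in each scan can help. Finally, the lower bound concerns the clustering stage of [3]. It leaves open how many scans are needed for an accurate embedding computed by other means.
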